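# What a Regularized GFlowNet Learns: Exact Transport Plans at Every Regularization Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-flow Generative Flow Network (GFlowNet) with a fixed initial distribution is known to encode an optimal transport (OT) plan. That result concerns the solutions of a linear program, whereas training follows on-policy gradients of a trajectory balance loss with a regularization coefficient $\lambda>0$. We prove an OT theorem for the training objective itself. For tabular policies and every $\lambda$, each first-order equilibrium whose mean residuals are at least $-1$ samples an exactly optimal plan, for a cost and a target that we identify. For the standard loss on complete trajectories, this target is pointwise within a factor $e^{\lambda}$ of the reward distribution, on every graph. The cost, however, is not the graph distance, and the plan can be worse than the intended one by an arbitrary factor even as $\lambda\to0$. We then give a corrected loss whose equilibria, under the same residual condition, are exactly the minimum-flow GFlowNets for every $\lambda>0$. For this loss the condition is unnecessary when all states are terminal.

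## 1. Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021) learn to sample discrete objects in proportion to a reward by walking on a directed graph. A forward and a backward policy are trained to agree, commonly through the trajectory balance (TB) loss (Malkin et al., 2022).

On graphs with cycles, agreement does not control the length of the walk, so a flow regularizer is added to the loss (Brunswic et al., 2024; Morozov et al., 2025). The regularizer biases the sampler, and Morozov et al. (2026, Section 3.3.2) state the quantification of this bias as an open problem. Morozov et al. (2025, Appendix B.1) had observed that the training distribution reweights the regularizer. Recent guarantees for training concern unregularized balance losses: Hu et al. (2026) relate stationarity to accuracy on acyclic graphs, and Brunswic (2026) proves convergence on graphs with cycles when the backward policy is frozen.

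Optimal transport asks for the cheapest coupling of two distributions. For the graph distance it is a minimum-cost flow problem (Beckmann, 1952; Essid & Solomon, 2018). Maksimov et al. (2026), the work closest to ours, prove in their Theorem 3.2 that a GFlowNet with a prescribed initial distribution induces an optimal coupling, provided that it is exactly balanced, matches the reward exactly and globally minimizes the total flow. The loss they train guarantees none of these three properties.

In this paper, we replace these hypotheses with first-order conditions on the loss. Two facts make this possible. First, a maximum principle forces the backward policy to be the time reversal of the forward policy, although the TB residuals do not vanish. Second, the expected residual at a state is then a rescaled Kantorovich potential.

Our contributions are the following:

1. For every $\lambda>0$, every regular equilibrium (Definition 3.4) of the regularized TB loss samples an exact OT plan. We identify its cost and bound the bias of its target (Theorem 3.6), and we prove existence (Theorem 3.7). This answers the bias question for regular equilibria of on-policy TB.
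2. We determine the limit $\lambda\to0$ (Corollary 3.8) and show that it can miss the graph-distance optimum by an unbounded factor (Section 4.2).
3. We give a loss whose regular equilibria have exactly the minimum flows, for every $\lambda>0$ (Theorem 3.9). The full conclusion of Maksimov et al. then follows from first-order conditions.

## 2. Background

### 2.1 Non-Acyclic GFlowNets

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a finite directed graph with a source $s_0$ and a sink $s_f$. Let $I=\mathcal S\setminus\{s_0,s_f\}$, and let $E^\circ$ be the set of edges inside $I$. The children of $s_0$ form a set $U\subseteq I$. The parents of $s_f$ form the set $X\subseteq I$ of terminal states. For a trajectory $\tau=(s_0\to s_1\to\dots\to s_{n_\tau}\to s_f)$, put $x_\tau=s_{n_\tau}$ and $|\tau|=n_\tau-1$.

A forward policy $P_F$ chooses children and a backward policy $P_B$ chooses parents. Given distributions $\mathcal L$ on $U$ and $\mathcal R$ on $X$, we fix $P_F(u\mid s_0)=\mathcal L(u)$ and $P_B(x\mid s_f)=\mathcal R(x)$. All other probabilities are free parameters. We write $P_F(\tau)$ and $P_B(\tau)$ for their products along $\tau$.

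The flows $\mathcal F(s)$ and $\mathcal F(s\to s')$ are expected numbers of visits under $P_F$. A state is *visited*, and an edge is *used*, if its flow is positive. For $x\in X$ put
$$q(x)=P_F(s_f\mid x),\qquad \rho(x)=\mathcal F(x)q(x),\qquad h(x)=\log\frac{\rho(x)}{\mathcal R(x)}.$$
Thus $\rho$ is the sampled distribution and $h$ measures its bias. The joint law of $(s_1,x_\tau)$ is denoted by $\Pi$.

For a weight $w:X\to(0,\infty)$, the regularized TB loss is
$$\ell(\tau)=\delta(\tau)^2+\lambda\frac{w(x_\tau)}{q(x_\tau)},\qquad \delta(\tau)=\log\frac{P_F(\tau)}{P_B(\tau)}. \tag{1}$$
The loss of Maksimov et al. (2026) is the case $w=\mathcal R$. On-policy training differentiates
$$\sum_\tau \mu(\tau)\ell(\tau),\qquad \mu(\tau)=g(x_\tau)P_F(\tau), \tag{2}$$
with $\mu$ held fixed. We treat both variants that they describe:

- **Complete trajectories:** $g=1$.
- **Prefixes:** the loss is summed over all prefixes that end in $X$, each completed by a step to $s_f$. The expected number of occurrences of $\tau$ is $P_F(\tau)/q(x_\tau)$, so $g=1/q$.

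Throughout, $\varepsilon=\lambda/2$.

### 2.2 Kantorovich OT via Potentials

Given $c:I\to[0,\infty)$, let an edge $s\to s'$ in $E^\circ$ cost $c(s)$. Let $d_c(s,x)$ be the least cost of a path from $s$ to $x$, and put $D_c=\max_{u\in U,x\in X}d_c(u,x)$. The choice $c\equiv1$ gives the graph distance $d$. The optimal transport cost from $\mathcal L$ to $\mathcal R$ for $d$ is denoted by $\mathrm{OT}^\star$.

A *flow from $\mathcal L$ to $\rho$* is a nonnegative function on $E^\circ$ whose outflow minus inflow equals $\mathcal L-\rho$. Its state flow is its outflow plus $\rho$. The minimum-flow problem of Maksimov et al. (2026) is
$$\min\Big\{\sum_{e\in E^\circ}\mathcal F(e):\ \mathcal F\text{ is a flow from }\mathcal L\text{ to }\mathcal R\Big\}. \tag{3}$$

A *$c$-potential* for a flow is a function $\pi:I\to\mathbb R$ such that
$$\pi(s')-\pi(s)\le c(s)\quad\text{for all }(s\to s')\in E^\circ,\text{ with equality on used edges.} \tag{4}$$
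Edges with equality are called *tight*. By linear programming duality, a flow has the least $c$-cost among flows with the same marginals if and only if it has a $c$-potential. The next fact is also standard.

**Lemma 2.1.** *If the flow of $P_F$ has a $c$-potential, then every sampled trajectory is a $d_c$-shortest path and $\Pi$ is a $d_c$-optimal coupling of $\mathcal L$ and $\rho$. Moreover, $\mathcal F(s)\le1$ whenever $c(s)>0$.*

*Proof.* Summing (4) along a path gives $\pi(x)-\pi(u)\le d_c(u,x)$, and a sampled trajectory from $u$ to $x$ costs exactly $\pi(x)-\pi(u)$. Hence every coupling costs at least $\sum\pi\rho-\sum\pi\mathcal L$, and $\Pi$ attains this value. A cycle of used edges has cost zero, so it contains no state with $c>0$. ∎

## 3. Regularized GFlowNets and Optimal Transport

We work in the setting of Maksimov et al. (2026), after discarding states that lie on no trajectory.

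**Assumption 3.1.**

- No edge enters $s_0$ or leaves $s_f$, and every state lies on a trajectory.
- Every $x\in X$ can be reached from every $u\in U$.
- $\mathcal L$ and $\mathcal R$ are probability distributions with supports $U$ and $X$.

### 3.1 Equilibrium formulation

Optimal policies give probability zero to some edges, and there $\delta$ involves the ratio $0/0$. We therefore keep this ratio as a coordinate, much as sequential equilibria keep beliefs at unreached nodes (Kreps & Wilson, 1982).

**Definition 3.2.** A *model* is a triple $(P_F,\bar P,t)$ with the following properties.

- $P_F$ reaches $s_f$ almost surely from every state, and $\rho>0$ on $X$.
- $\bar P$ is a backward policy on $I$ that reaches $s_0$ almost surely from every state. It is a time reversal of $P_F$, that is, $\mathcal F(s\to s')=\mathcal F(s')\bar P(s\mid s')$.
- $t$ is a positive real function on the edges that end in $I$, and $P_B(s\mid s'):=t(s\to s')\bar P(s\mid s')$ is a backward policy.

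Every pair of strictly positive policies determines a unique model. For such a pair, $P_F(\tau)$ equals $\rho(x_\tau)$ times the product of $\bar P$ along $\tau$, so
$$\delta(\tau)=h(x_\tau)-\sum_{i=0}^{n_\tau-1}\log t(s_i\to s_{i+1}). \tag{5}$$
We use (5) to define $\delta$ in every model.

Let $\mathbb E_s$ be the expectation over trajectories formed by joining a backward $\bar P$-walk from $s$ to an independent forward $P_F$-walk from $s$. For $e=(s\to s')$, let $\mathbb E_e$ join a backward walk from $s$, the edge $e$, and an independent forward walk from $s'$. Inside expectations, $g$ means $g(x_\tau)$. Define the *effective cost*
$$c=gw\ \text{ on }X,\qquad c=0\ \text{ on }I\setminus X, \tag{6}$$
and the quantities
$$
\begin{aligned}
A_F(e)&=\mathbb E_e[g\delta]-\mathbb E_s[g\delta]+\varepsilon c(s), && e=(s\to s')\in E^\circ,\\
A_F(e)&=\mathbb E_e[g\delta]-\mathbb E_x[g\delta]-\varepsilon c(x)\tfrac{1-q(x)}{q(x)}, && e=(x\to s_f),\\
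A_B(e)&=\mathbb E_{s'}[g\delta]-\mathbb E_e[g\delta]/t(e), && e=(s\to s'),\ s'\in I.
\end{aligned} \tag{7}
$$

**Proposition 3.3.** *Let the policies be strictly positive and let $e=(s\to s')$. The derivative of (2), as $P_F(\cdot\mid s)$ moves toward the point mass at $s'$, is $2\mathcal F(s)A_F(e)$. The derivative as $P_B(\cdot\mid s')$ moves toward the point mass at $s$ is $2\mathcal F(s')A_B(e)$.*

The proof is in Appendix A.1. The walks have geometric tails, locally uniformly in the model, so $A_F$ and $A_B$ are continuous on the set of all models.

**Definition 3.4.** A model is an *equilibrium* if $A_F\ge0$ and $A_B\ge0$. It is *regular* if
$$m(e):=\mathbb E_e[g\delta]/\mathbb E_e[g]\ \ge-1$$
for every edge $e$ that ends in $I$.

The equilibrium inequalities are the first-order optimality conditions, normalized per visit. For example, if the natural-gradient dynamics $\dot P_F=-P_FA_F$, $\dot P_B=-P_BA_B$ converge to a model, then that model is an equilibrium. Otherwise some probability would eventually grow exponentially.

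Regularity is a one-sided bound on the mean residual of the training trajectories through an edge. It does not require the residuals to be close to zero. Section 4.3 shows that it cannot be omitted from Theorem 3.6.

By (7), $A_F$ has mean zero under each $P_F(\cdot\mid s)$, and $A_B$ has mean zero under each $P_B(\cdot\mid s')$. Hence, at an equilibrium,
$$A_F=0\ \text{ where }P_F>0,\qquad A_B=0\ \text{ where }\bar P>0. \tag{8}$$

### 3.2 Equilibria are optimal transport plans

We first determine the backward policy. The loss is not convex in $P_B$, so we use a maximum principle.

**Lemma 3.5.** *In a regular model with $A_B\ge0$, we have $t=1$ where $\bar P>0$, and $t\ge1$ elsewhere. In particular, $P_B=\bar P$ on $I$. The same holds if $\delta$ is replaced by $\delta+\psi(x_\tau)$ in the definitions of $A_B$ and $m$, for any function $\psi$ on $X$.*

*Proof.* Let $a(s)$ be the expected sum of $-\log t$ along the backward walk from $s$, with $a(s_0)=0$. Since $\sum_s\bar P(s\mid s')t(s\to s')=1$, Jensen's inequality gives $a\ge0$.

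Put $m(s')=\mathbb E_{s'}[g\delta]/\mathbb E_{s'}[g]$. This is the $\bar P$-average of $m(e)$ over the edges entering $s'$, so $m(s')\ge-1$. The weight $g$ depends only on the forward walk. Therefore (5) gives, for $e=(s\to s')$,
$$m(e)-m(s')=a(s)-a(s')-\log t(e). \tag{9}$$
Adding $\psi(x_\tau)$ to $\delta$ does not change (9). The condition $A_B(e)\ge0$ reads $m(e)\le t(e)m(s')$, and equality holds where $\bar P>0$ because $A_B$ has mean zero.

1. Suppose $\bar P(s\mid s')>0$. Substituting $m(s')=m(e)/t(e)$ into (9) gives
$$a(s)-a(s')=\log t(e)+m(e)\big(1-1/t(e)\big). \tag{10}$$
If $t(e)>1$, regularity bounds the right side below by $\log t(e)-1+1/t(e)$, which is positive.

   Let $s'\in I$ maximize $a$. Then $t\le1$ on the support of $\bar P(\cdot\mid s')$. The average of $t$ over this support is one, so $t=1$ there. By (10), every parent in the support also attains the maximum. The backward walk reaches $s_0$, so the maximum is $a(s_0)=0$. Thus every state is a maximizer, and $t=1$ wherever $\bar P>0$.

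2. For any other edge, (9) now gives $m(e)=m(s')-\log t(e)$. Hence $(1-t(e))m(s')\le\log t(e)$. If $t(e)<1$, then $m(s')\ge-1$ yields $t(e)-1\le\log t(e)$, which is false. ∎

We can now state the main result.

**Theorem 3.6.** *Under Assumption 3.1, let $\lambda>0$ and consider a regular equilibrium of (1), with effective cost $c$ given by (6).*

1. *Every sampled trajectory is a $d_c$-shortest path, and $\Pi$ is a $d_c$-optimal coupling of $\mathcal L$ and $\rho$.*

2. *The flow has a $c$-potential $\pi$ such that*
$$\log\frac{\rho(x)}{\mathcal R(x)}=\frac\lambda2\left(w(x)\frac{1-q(x)}{q(x)}-\frac{\pi(x)}{g(x)}\right),\qquad x\in X. \tag{11}$$

3. *For complete trajectories, $\rho\ge e^{-\lambda D_c/2}\mathcal R$, and hence $\mathrm{TV}(\rho,\mathcal R)\le\lambda D_c/2$. If $w=\mathcal R$, then $D_c\le 1$ and*
$$e^{-\lambda/2}\,\mathcal R\le\rho\le e^{\lambda}\,\mathcal R. \tag{12}$$

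4. *For prefixes with $w=\mathcal R$,*
$$\max_{x\in X}\left|\log\frac{\rho(x)}{\mathcal R(x)}\right|\le\lambda e^{\lambda}T,\qquad T:=\sum_{x\in X}\mathcal F(x)\le\min\{\mathbb E[n_\tau],|X|\}. \tag{13}$$

*Proof.* **1.** Put $K(s)=\mathbb E_s[g\delta]$. By Lemma 3.5, backward walks contribute nothing to the sum in (5). So for $e=(s\to s')\in E^\circ$,
$$A_F(e)=K(s')-K(s)+\varepsilon c(s)-\mathbb E_{s'}[g]\log t(e). \tag{14}$$
Since $A_F\ge0$ and $t\ge1$, we get $K(s)-K(s')\le\varepsilon c(s)$. On a used edge both $P_F$ and $\bar P$ are positive. There $A_F(e)=0$ by (8) and $t(e)=1$ by Lemma 3.5, so equality holds.

Thus $\pi=-K/\varepsilon$ is a $c$-potential, and Lemma 2.1 proves the first claim. It also gives $\mathcal F\le1$ on $X$.

**2.** We have $q(x)>0$ and $\mathbb E_{x\to s_f}[g\delta]=g(x)h(x)$. The equation $A_F(x\to s_f)=0$ therefore becomes
$$h=\frac Kg+\varepsilon w\frac{1-q}{q}\quad\text{on }X, \tag{15}$$
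which is (11).

We record a bound for the remaining parts. Let $K^*=\max_UK$. Every $x\in X$ is reached from $U$ along used edges, on which $K$ does not increase. It is also reached from a maximizer in $U$ at cost at most $D_c$. Hence
$$K^*-\varepsilon D_c\le K(x)\le K^*\le\varepsilon D_c,\qquad x\in X. \tag{16}$$
For the last inequality, choose $y\in X$ with $h(y)\le0$. Then $K(y)\le0$ by (15), and we apply the first inequality at $y$.

**3.** Let $g=1$. Forward walks from $U$ follow used edges, so $K(u)=\mathbb E_u[h(x_\tau)]$. Consequently,
$$K^*\ge\sum_u\mathcal L(u)K(u)=\sum_x\rho(x)h(x)=\mathrm{KL}(\rho\,\|\,\mathcal R)\ge0.$$
By (15) and (16), $h\ge K\ge-\varepsilon D_c$. This gives $\mathrm{TV}(\rho,\mathcal R)\le1-e^{-\varepsilon D_c}\le\varepsilon D_c$.

If $w=\mathcal R$, a path without repeated states costs at most $\sum\mathcal R=1$, so $D_c\le1$. Wherever $h\ge0$, we have $\mathcal R/q=\mathcal Fe^{-h}\le1$. At these states, (15) and (16) give $h\le2\varepsilon$.

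**4.** Now $c=\mathcal R/q=\mathcal Fe^{-h}$ on $X$, and (15) reads
$$h=qK+\varepsilon(1-q)c.$$
Put $S=\sum_Xc$, so that $D_c\le S$. By (16), $h\le\varepsilon S$.

For the lower bound, note that $\sum\rho c=\sum\mathcal R\mathcal F\le1$. The Cauchy–Schwarz inequality gives $\sum\rho q\ge(\sum\rho/q)^{-1}=1/T$. From
$$0\le\sum\rho h\le K^*\sum\rho q+\varepsilon$$
we obtain $K^*\ge-\varepsilon T$. Hence, by (16),
$$h\ge qK\ge-\varepsilon q\,(T+S).$$
Multiply by $c$ and sum over $X$, using $cq=\mathcal R$. Together with the log-sum inequality, this gives
$$S\log\frac ST\le\sum c\log\frac c{\mathcal F}=-\sum ch\le\varepsilon(T+S).$$
If $S\ge T$, the right side is at most $\lambda S$. So $S\le e^\lambda T$ in all cases, and $|h|\le\varepsilon(1+e^\lambda)T\le\lambda e^\lambda T$. ∎

The regularizer thus moves the target, but it never makes the plan to that target suboptimal. The next theorem shows that such equilibria exist. Its proof is in Appendix A.3.

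**Theorem 3.7.** *Under Assumption 3.1, for every $\lambda>0$, every $w$ and both choices of $g$, there is an equilibrium with $t\equiv1$. It satisfies all conclusions of Theorem 3.6. For $w=\mathcal R$ it is regular whenever $\lambda\le2$ (complete trajectories) or $\lambda e^\lambda T\le1$ (prefixes).*

For $w=\mathcal R$, the effective cost is $\mathcal R$ or $\mathcal R/q$, and neither is constant in general. Decreasing $\lambda$ does not remove this effect.

**Corollary 3.8.** *Let $X=I$ and $w=\mathcal R$. As $\lambda\to0$, every limit point of the flows of regular equilibria is a flow from $\mathcal L$ to $\mathcal R$. Among all such flows it minimizes*
$$\sum_{s\in I}\mathcal R(s)\mathcal F(s)\ \ \text{(complete trajectories)},\qquad \sum_{s\in I}\mathcal F(s)^2\ \ \text{(prefixes)}.$$

*Proof.* By (12) and (13), $h\to0$. So $\rho\to\mathcal R$, and along the subsequence $c$ tends to $\mathcal R$ or to the limiting state flow $\mathcal F$, respectively. By (16), the potentials are bounded after subtracting constants. Passing to a further subsequence in (4), we obtain a potential for the limiting flow and cost.

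Hence $\sum_sc(s)(\mathcal F'(s)-\mathcal F(s))\ge0$ for every flow $\mathcal F'$ from $\mathcal L$ to $\mathcal R$. This is the first-order optimality condition for the stated convex objective. ∎

The second limit is a congested transport problem, or Wardrop equilibrium (Wardrop, 1952; Carlier et al., 2008). The idea that on-policy weighting leads to squared flows goes back to Morozov et al. (2025, Appendix B.1).

### 3.3 An unbiased learning objective

If $X=I$, the choice $w\equiv1$ with complete trajectories gives $d_c=d$. By Theorem 3.6, this repairs the cost and leaves a total variation bias of at most $\lambda D_c/2$.

To remove the bias as well, and to allow any $X$, we introduce a learned function $\psi:X\to[0,\infty)$. We train on complete trajectories with
$$\ell_\psi(\tau)=\delta(\tau)^2+2\psi(x_\tau)\delta(\tau)+\lambda|\tau|\log P_F(\tau). \tag{17}$$
The policies descend and $\psi$ ascends, with the sampling distribution held fixed as before. The middle term comes from the method of multipliers (Hestenes, 1969). The last term is the score-function surrogate for $\lambda\,\mathbb E|\tau|$ (Williams, 1992). Although TB imposes one constraint per trajectory, one multiplier per terminal state will suffice.

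Put $f=\delta+\psi(x_\tau)$. For $e=(s\to s')$, the normalized derivatives (Appendix A.1) are
$$A_F(e)=\mathbb E_e\big[f+\varepsilon|\tau|\big]-\mathbb E_s\big[f+\varepsilon|\tau|\big],\qquad A_B(e)=\mathbb E_{s'}[f]-\frac{\mathbb E_e[f]}{t(e)}. \tag{18}$$
The derivative in $\psi(x)$ is $2\rho(x)\mathbb E_{x\to s_f}[\delta]$. Accordingly, an *equilibrium of (17)* is a model together with $\psi\ge0$ such that
$$A_F\ge0,\qquad A_B\ge0,\qquad \mathbb E_{x\to s_f}[\delta]\le0\ \text{ for all }x\in X.$$
It is *regular* if $\mathbb E_e[f]\ge-1$ for all edges that end in $I$. Property (8) continues to hold.

**Theorem 3.9.** *Under Assumption 3.1, for every $\lambda>0$, the flows of the regular equilibria of (17) are exactly the solutions of (3). At every such equilibrium,*
$$\rho=\mathcal R,\qquad \mathbb E|\tau|=\mathrm{OT}^\star,$$
*and $\Pi$ is an optimal coupling of $\mathcal L$ and $\mathcal R$ for the graph distance. If $X=I$, the same statements hold without the word "regular".*

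*Proof.* **1.** Take an equilibrium, and let $a\ge0$ be as in the proof of Lemma 3.5. By (5),
$$0\ge\sum_x\rho(x)\mathbb E_{x\to s_f}[\delta]=\mathrm{KL}(\rho\,\|\,\mathcal R)+\sum_x\rho(x)a(x).$$
Hence $\rho=\mathcal R$ and $a=0$ on $X$.

We claim that $t=1$ where $\bar P>0$ and $t\ge1$ elsewhere. In the regular case this is Lemma 3.5. If instead $X=I$, then $a\equiv0$, and the equality case of Jensen's inequality gives $t=1$ where $\bar P>0$. All states are visited, so $\delta=0$ almost surely under every $\mathbb E_s$. Thus $\mathbb E_s[f]=\mathbb E_s[\psi(x_\tau)]\ge0$, and step 2 of the proof of Lemma 3.5 gives $t\ge1$.

Let $V(s)$ be the expected number of edges of $E^\circ$ in the forward walk from $s$, and put $K(s)=\mathbb E_s[f]+\varepsilon V(s)$. Then (18) becomes
$$
\begin{aligned}
A_F(s\to s')&=K(s')-K(s)+\varepsilon-\log t(s\to s')\quad\text{on }E^\circ,\\
A_F(x\to s_f)&=\psi(x)-K(x).
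\end{aligned} \tag{19}
$$
As in Theorem 3.6, $-K/\varepsilon$ is a potential, now for $c\equiv1$. So the flow solves (3), and Lemma 2.1 gives the remaining assertions.

**2.** Conversely, let $\mathcal F$ solve (3), and let $\pi$ be a potential for $c\equiv1$, shifted so that $\pi\le0$. It increases strictly along used edges. The flow is therefore acyclic and decomposes into trajectories.

Lemma A.1 provides a model with this flow and $t\equiv1$. After changing $\pi$ at unvisited states, every edge of $E^\circ$ with $P_F>0$ is tight. Put $\psi=-\varepsilon\pi\ge0$ on $X$. Then $\delta\equiv0$, $A_B\equiv0$ and $\mathbb E_e[f]\ge0$. Tightness along forward walks gives $K=-\varepsilon\pi$ on $I$, so $A_F\ge0$ by (4) and (19). This is a regular equilibrium. ∎

## 4. Examples

We test the statements of Section 3.2 on environments that can be analyzed by hand. Throughout, $X=I$ and the loss is (1) with $w=\mathcal R$.

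### 4.1 Chains

Let $I=\{1,\dots,n\}$ with edges $j\to j-1$, and let $\mathcal L$ be the point mass at $n$. Each state has one parent, so $t\equiv1$.

For complete trajectories and $n=2$, equation (11) gives $h(2)-h(1)=\varepsilon e^{-h(2)}$. As $\mathcal R(1)\to0$, (12) forces $\rho(1)\to0$, and hence $h(2)\to0$. So $h(1)\to-\lambda/2$. The lower bound in (12) is therefore sharp.

For prefixes, let $\mathcal R$ be uniform. Since $\pi(j)\le\pi(1)$ and $q(1)=1$, equation (11) gives
$$h(j)\ge q(j)h(1)+\frac{\varepsilon}{n}\Big(\frac1{q(j)}-1\Big).$$
Jensen's inequality gives $\sum_jh(j)\le0$. As $\lambda\to0$, we have $q(j)\to1/j$ and $T\to(n+1)/2$. Summing over $j$ yields
$$\limsup_{\lambda\to0}\frac{h(1)}{\lambda}\le-\frac{n-1}{4\sum_{j\le n}1/j}.$$
So the factor $T$ in (13) is necessary up to a logarithm.

### 4.2 Detours

For $i=1,2$, take a directed cycle $u_i\to v_i\to x_i\to u_i$. Add $7n$ internally disjoint paths from $u_1$ to $x_2$, and $7n$ more from $u_2$ to $x_1$, each with $n$ new interior states. We call these paths detours. Set
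$$\mathcal L(u_i)=\tfrac12,\qquad \mathcal R(v_i)=\mathcal R(x_i)=\tfrac16,\qquad \mathcal R(u_i)=\tfrac16-\tfrac1{12n}.$$
Spread reward $1/(12n)$ evenly over the interior states of the detours leaving each $u_i$. The graph on $I$ is strongly connected. Serving each cycle and its outgoing detours from its own $u_i$ shows that $\mathrm{OT}^\star\le7/6$.

Consider any limit flow from Corollary 3.8, for either variant. It has a $c$-potential $\pi$, where $\mathcal R\le c\le\mathcal F\le1$. Some detour from $u_i$ receives flow at most $1/(7n)$, so
$$\pi(x_j)-\pi(u_i)\le c(u_i)+\tfrac17\qquad(j\ne i).$$
If both edges $v_i\to x_i$ were used, we would also have $\pi(x_i)-\pi(u_i)\ge c(u_i)+\frac16$ for both $i$. Summing each pair of inequalities gives a contradiction.

By symmetry, suppose that $v_1\to x_1$ is unused. Then $c(v_1)=1/6$. A path from $u_1$ to $x_1$ that avoids this edge passes through $x_2$ and $u_2$. It costs more than $c(u_1)+c(v_1)$, so by Lemma 2.1 it is never sampled. Hence $\Pi(u_2,x_1)=1/6$. Since $d(u_2,x_1)=n+1$,
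$$\sum_{u,x}d(u,x)\Pi(u,x)\ge\frac{n+1}{6}\ge\frac{n+1}{7}\,\mathrm{OT}^\star.$$

Thus the loss with $w=\mathcal R$ has no constant-factor guarantee for graph OT, even as $\lambda\to0$. In contrast, every equilibrium of (17) is optimal on this graph. The example is a worst case. It contradicts neither the theorem of Maksimov et al. (2026), which concerns (3), nor their measurements on other graphs.

### 4.3 Irregular equilibria

Fix any $\lambda>0$, and let $U=I=\{u,x\}$ with edges in both directions. Put $\mathcal R(x)=\beta$ and $\mathcal L(x)=\beta e^{-M}$, where $M>0$ and $\beta$ is small enough that $-\log(1-\beta)<\varepsilon(1-\beta)$. Let $P_F$ stop immediately, so that $g=1$ and $\rho=\mathcal L$.

The number $\kappa=\varepsilon(1-\beta)-h(u)$ lies in $(0,\varepsilon)$ and is bounded away from zero uniformly in $M$. Set $t(u\to x)=e^{\kappa-M}$ and $t=1$ on the other edges. Then
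$$A_F(x\to u)=h(u)+M+\varepsilon\beta>0,\qquad A_B(u\to x)=\kappa e^{M-\kappa}-M,$$
and all other quantities in (7) vanish. For large $M$ this is an equilibrium with $\rho(x)/\mathcal R(x)=e^{-M}$. So (12) and (13) fail without regularity, for every $\lambda$.

## 5. Conclusion

We extended the correspondence between GFlowNets and optimal transport from solutions of a linear program to regular equilibria of on-policy training. The existing loss yields an exact transport plan with a quantified bias in its target, but for a reward-weighted or congestion-dependent cost. A length term and one multiplier per terminal state recover the graph-distance problem exactly, for every $\lambda>0$.

Our results concern tabular policies and expected gradients. They characterize equilibria and do not show that training converges to one. They also do not cover off-policy sampling, such as the truncated, stop-masked scheme of Morozov et al. (2026). These questions, and the empirical behavior of (17), are left for future work.

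## A. Remaining theoretical results

### A.1 Derivatives of the losses

*Proof of Proposition 3.3.* Let $N_s$ and $N_e$ count the occurrences of $s$ and $e$ in $\tau$. By telescoping, the $P_F$-probability of an initial segment from $s_0$ to $s$ is $\mathcal F(s)$ times its $\bar P$-probability. Splitting $\tau$ at each occurrence therefore gives
$$\sum_\tau P_F(\tau)N_s\,\phi(\tau)=\mathcal F(s)\mathbb E_s[\phi],\qquad \sum_\tau P_F(\tau)N_e\,\phi(\tau)=\mathcal F(e)\mathbb E_e[\phi] \tag{20}$$
for every $\phi$ of polynomial growth in $n_\tau$. The geometric tails of $n_\tau$ justify termwise differentiation.

In the forward direction, the derivative of $\delta$ is $N_e/P_F(s'\mid s)-N_s$. By (20), the term $\delta^2$ contributes
$$2\mathcal F(s)\big(\mathbb E_e[g\delta]-\mathbb E_s[g\delta]\big).$$
For $s\in X$, the term $\lambda w(s)/q(s)$ carries the fixed weight $g(s)\mathcal F(s)q(s)$. The derivative of $q(s)$ is $-q(s)$ if $s'\in I$, and $1-q(s)$ if $s'=s_f$. The resulting contributions are $\lambda\mathcal F(s)c(s)$ and $-\lambda\mathcal F(s)c(s)(1-q(s))/q(s)$, as claimed.

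In the backward direction, the derivative of $\delta$ is $N_{s'}-N_e/P_B(s\mid s')$. We apply (20) and the identity $\mathcal F(e)/P_B(s\mid s')=\mathcal F(s')/t(e)$. ∎

For (17), the forward derivative of $\delta$ is multiplied by $2(f+\varepsilon|\tau|)$ and the backward derivative by $2f$. The same computation then gives (18).

### A.2 From flows to models

**Lemma A.1.** *Let $\mathcal F$ be the flow of a finitely supported distribution on trajectories with marginals $\mathcal L$ and $\rho$, where $\rho>0$ on $X$. Let $\pi$ be a $c$-potential for $\mathcal F$. Then there is a model with flow $\mathcal F$ and $t\equiv1$, and a $c$-potential $\hat\pi$ equal to $\pi$ on visited states, such that every edge of $E^\circ$ with $P_F>0$ is tight for $\hat\pi$.*

*Proof.* Put $\hat\pi(s)=\max_{x\in X}\big(\pi(x)-d_c(s,x)\big)$. The triangle inequality gives the inequalities in (4) for $\hat\pi$. Summing (4) for $\pi$ gives $\hat\pi\le\pi$. At a visited state equality holds, as we see by following a sampled trajectory to its end. So $\hat\pi$ is a $c$-potential.

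At visited states, define $P_F$ and $\bar P$ by normalizing the outgoing and incoming flows. An unvisited state $s$ is not terminal. Among the paths that attain $\hat\pi(s)$, choose one with the fewest edges, and let $P_F$ take its first edge. This edge is tight, and its endpoint has a maximizing path with fewer edges. Let $\bar P(\cdot\mid s)$ choose a parent closer to $s_0$.

From every state, the forward walk then reaches $s_f$, and the backward walk reaches $s_0$, with positive probability. The graph is finite, so both happen almost surely. The system
$$\mathcal F(s')=\mathcal L(s')+\sum_{s\in I}\mathcal F(s)P_F(s'\mid s),\qquad s'\in I,$$
therefore has a unique solution, and $\mathcal F$ is the flow of $P_F$. ∎

### A.3 Existence of equilibria

*Proof of Theorem 3.7.* We use the fixed-point argument for variational inequalities (Hartman & Stampacchia, 1966).

**Step 1: a truncated problem.** Let $r=\min_X\mathcal R$, $W=\sum_Xw$ and $0<\eta<r$. Let $\mathcal Q$ be the set of distributions on trajectories without repeated states that have initial marginal $\mathcal L$ and terminal marginal $\rho\ge\eta$. This is a polytope, and it is nonempty by Assumption 3.1.

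For $Q\in\mathcal Q$ with flow $\mathcal F$, define $z=\mathcal F/\rho\ge1$ on $X$. Put $g=1$ or $g=z$, according to the variant. Define $c$ by (6), and let
$$h=\log(\rho/\mathcal R),\qquad k=g\cdot\big(h-\varepsilon w(z-1)\big),\qquad \Phi_Q(\tau)=k(x_\tau)+\varepsilon\sum_{i=1}^{n_\tau-1}c(s_i).$$
The map that sends $Q$ to the Euclidean projection of $Q-\Phi_Q$ onto $\mathcal Q$ is continuous. By Brouwer's theorem it has a fixed point $Q$. This point minimizes the linear function $\langle\Phi_Q,\cdot\rangle$ on $\mathcal Q$.

**Step 2: the truncation is inactive.** Choose $y\in X$ with $\rho(y)\ge\mathcal R(y)>\eta$. Then $h(y)\ge0$ and $z(y)\le1/r$, so $k(y)\ge-\varepsilon W/r^2$.

Without leaving $\mathcal Q$, we can move a little mass from a trajectory ending at $y$ to one with the same start that ends at any given $x$. Minimality gives
$$k(x)+\varepsilon\sum_Xc\ \ge\ k(y)\ \ge\ -\varepsilon W/r^2,\qquad x\in X. \tag{21}$$
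Let $x$ maximize $z$. Then $\sum_Xc\le g(x)W$. Dividing (21) by $g(x)\ge1$ and using $h\le\log(1/r)$, we get
$$\varepsilon w(x)\big(z(x)-1\big)\le\log(1/r)+\varepsilon W+\varepsilon W/r^2.$$
So $z$, and hence $c$, is bounded independently of $\eta$. By (21), $k\ge-C$ for some $C>0$ independent of $\eta$. Thus $h\ge k/g\ge-C$. If we choose $\eta<re^{-C}$, then $\rho>\eta$ everywhere on $X$.

**Step 3: the model.** By Step 2, each trajectory in the support of $Q$ minimizes $\Phi_Q$ among trajectories with the same start. This includes competitors with repeated states, because erasing loops does not increase $\Phi_Q$. Every suffix of such a trajectory is then optimal from its own first state. It follows that
$$\pi(s)=\max_{x\in X}\big(-k(x)/\varepsilon-d_c(s,x)\big)$$
is a $c$-potential for $\mathcal F$. Since every terminal state ends a trajectory in the support of $Q$, we also have $-\varepsilon\pi=k$ on $X$.

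Apply Lemma A.1. The resulting model has $q=1/z$, so its $g$, $c$ and $h$ are those defined above. Since $t\equiv1$, we have $\delta=h(x_\tau)$ and $A_B\equiv0$.

Put $\hat K=-\varepsilon\hat\pi$. On $X$ we have $qgh=q\hat K+\varepsilon c(1-q)$. Combining this with tightness gives
$$\hat K(s)=q(s)g(s)h(s)+\sum_{s'\in I}P_F(s'\mid s)\hat K(s'),\qquad s\in I,$$
where the first term is zero outside $X$. The unique solution of this system is $K(s)=\mathbb E_s[g\delta]$, so $K=\hat K$. Now (14) gives $A_F\ge0$ on $E^\circ$, and $K=k$ on $X$ gives $A_F(x\to s_f)=0$. The model is an equilibrium.

**Step 4: the remaining claims.** The proof of Theorem 3.6 uses regularity only through the conclusion of Lemma 3.5, which holds when $t\equiv1$. So all conclusions of that theorem apply. Finally, each $m(e)$ is a weighted average of values of $h$. By (12) and (13), it is at least $-1$ in the stated ranges of $\lambda$. ∎
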